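\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\newcommand{\WMI}{{\bf Deg-Det-WMI}}
\newcommand{\CWMI}{{\bf Clean-Deg-Det}}
\newcommand{\main}{\mathsf{main}}
\newcommand{\exit}{\mathsf{exit}}
\newcommand{\tie}{\mathsf{tie}}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}

\title{On the cost of skipped eliminations in a deg-det algorithm for weighted linear matroid intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the matrix entries that the weighted linear matroid intersection algorithm of Furue and Hirai leaves uneliminated. We show that they can be made to evaluate an arbitrary straight-line program. As a consequence, the algorithm can produce integers with $2^{\Omega(n)}$ bits from two totally unimodular $n\times O(n)$ matrices, although it makes only polynomially many arithmetic operations. Moreover, predicting its eliminations is polynomial-time equivalent to identity testing for general arithmetic circuits. We also give instances on which it makes $\Omega(n^3)$ eliminations while ordinary pivoting makes $O(n^2)$. Finally, we present a variant that still combines only rows of equal potential, keeps every entry a quotient of two minors of the input, and is strongly polynomial over the rationals.
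\end{abstract}

\section{Introduction}

Two matrices $A=(a_1\cdots a_m)$ and $B=(b_1\cdots b_m)$ in $\QQ^{n\times m}$, together with weights $c\in\ZZ^m$, define the symbolic matrix $M=\sum_i a_ib_i^{\top}x_it^{c_i}$. The maximum weight of a common base of $A$ and $B$ equals $\deg_t\det M$. Hirai~\cite{Hirai} gave a general algorithm, {\bf Deg-Det}, for degrees of this kind, and asked whether it can be made (strongly) polynomial for weighted linear matroid intersection. Furue and Hirai~\cite{FH} responded with a specialization, \WMI, that uses $O(mn^3\log n)$ arithmetic operations.

Their algorithm visits the same common independent sets $X$ as a version of Frank's weight splitting algorithm~\cite{Frank}, but it treats the matrices differently. The usual implementation of Frank's algorithm turns the columns in $X$ into unit vectors. \WMI\ assigns a potential to each row and only combines rows of equal potential. Any other entry of these columns is left alone until the two potentials concerned meet. This saving is presented in \cite{FH} as the advantage of the algorithm, and a sharper analysis through Cunningham's bound on augmenting paths~\cite{Cunningham} is proposed there.

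We ask what happens to the entries that are left alone. They have no influence on the residual graph. However, they take part in later row operations, and may eventually serve as multipliers. Edmonds' argument~\cite{Edmonds} that Gaussian elimination produces only quotients of minors does not cover them. How large can they become, and does postponing their elimination really save work?

Our answers are as follows.
\begin{itemize}
\item These entries can evaluate any straight-line program. For every $s$ there is an instance with $n=25s+36$ and $m\le 2n$ on which every run of \WMI\ produces the number $2^{2^s}$ (Theorem~\ref{thm:size}). The instance consists of a graphic matroid and a partition matroid, with weights of magnitude $O(n^2)$. Thus the algorithm takes exponential time over $\QQ$ in the bit model.
\item Deciding whether the algorithm eliminates anything in its last phase is polynomial-time equivalent to arithmetic circuit identity testing (Theorem~\ref{thm:acit}). So a deterministic polynomial-time implementation, with any encoding of the numbers, would derandomize that problem.
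\item The algorithm can make $\Omega(n^3)$ eliminations and dual updates, even when $m=O(n)$ and all augmenting paths have at most three nodes (Theorem~\ref{thm:count}). Ordinary pivoting then makes only $O(n^2)$ eliminations. Hence bounds on path lengths cannot improve the $O(n^3)$ count of \cite{FH}.
\item The growth can be prevented without combining rows of different potentials. A cleaning step, applied when equal potentials separate, keeps every entry a quotient of two minors of the input (Theorem~\ref{thm:clean}).
\end{itemize}
None of this affects the correctness of \WMI\ or its bound on arithmetic operations.

\paragraph{Related work.}
Bit length is a recurring difficulty for algorithms of this family. Hirai and Ikeda~\cite{HI} note that the bit length needed by {\bf Deg-Det} over $\QQ$ is unknown. They avoid the issue by computing modulo primes, a method that Iwata and Kobayashi~\cite{IK} introduced for the same reason in weighted linear matroid parity. Oki~\cite{Oki} obtains bounded bit length by another reduction to rank computation. Hirai, Iwamasa, Oki, and Soma~\cite{HIOS} extend the approach of \cite{FH} to all linear symbolic matrices, and control the bit length for fractional linear matroid matching. As far as we know, no instance with superpolynomial growth was known for any version of {\bf Deg-Det}. Our lower bounds concern the algorithm and not the problem, for which faster algorithms are available; see \cite{GX,Hamada}.

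The closest earlier lower bound is that of Fang and Havas~\cite{FangHavas}, who found exponentially long entries in a variant of Gaussian elimination over $\ZZ$. There the growth comes from the restriction to integer row operations, whereas \WMI\ may divide freely. The idea of making an algorithm solve an unrelated problem in the course of its run is due to Disser and Skutella~\cite{DS}, who applied it to the simplex method. Our cleaning step combines Edmonds' argument with local updates of a triangular factorization, as used for vineyards in \cite{CEM}.

\paragraph{Organization.}
Section~\ref{sec:pre} recalls \WMI\ and straight-line programs. Section~\ref{sec:lower} introduces a small machine, shows that \WMI\ simulates it, and derives the lower bounds. Section~\ref{sec:alg} presents and analyzes the modified algorithm.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The $k$-th unit vector is $e_k$, and ${\bf 1}_I=\sum_{k\in I}e_k$. The submatrix of $A$ with rows $I$ and columns $J$ is $A[I,J]$, or $A[J]$ if all rows are taken. An \emph{elimination} is the addition of a nonzero multiple of one row to another row.

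Given $\alpha\in\ZZ^n$, we call $\alpha_k$ the \emph{potential} of row $k$. A \emph{block} is a maximal set of rows of equal potential. For a nonzero vector $a$, let
\[
\alpha(a):=\max\{\alpha_k\mid (a)_k\ne0\}.
\]
Invertible row operations inside a block do not change $\alpha(a)$.

\subsection{Algorithm \WMI}
We describe the algorithm of \cite[Section 3.2]{FH}. The matrices $A,B$ have no zero columns. The algorithm keeps potentials $\alpha$ for the rows of $A$ and $\beta$ for the rows of $B$, such that
\begin{equation}\label{eq:feas}
\alpha(a_i)+\beta(b_i)+c_i\le0\qquad(i\in[m]).
\end{equation}
Column $i$ is \emph{tight} if equality holds. For tight $i$, let $a_i^0$ agree with $a_i$ on the rows of potential $\alpha(a_i)$ and be zero elsewhere. For other $i$, let $a_i^0=0$. These vectors form a matrix $A^0$, and $B^0$ is defined in the same way.

The algorithm also keeps a common independent set $X$ of $A^0$ and $B^0$. The matrix $A^0$ is \emph{$X$-diagonal} if $a_i^0=e_{\sigma_A(i)}$ for $i\in X$, where $\sigma_A$ is injective. The rows outside $\sigma_A(X)$ are \emph{free}. The same terms apply to $B^0$, with a map $\sigma_B$.

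Suppose that both matrices are $X$-diagonal. Let $S$ be the set of columns $j$ for which $a_j^0$ is nonzero in a free row, and let $T$ be the corresponding set for $B^0$. The \emph{residual graph} has node set $[m]$. For $i\in X$ and $j\notin X$, it has
\begin{itemize}
\item an arc $(i,j)$ if $j\notin S$ and $(a_j^0)_{\sigma_A(i)}\ne0$, and
\item an arc $(j,i)$ if $j\notin T$ and $(b_j^0)_{\sigma_B(i)}\ne0$.
\end{itemize}

\begin{description}
\item[Algorithm: Deg-Det-WMI]
\item[0:] Set $X=\emptyset$, $\alpha=-(\max_i c_i){\bf 1}_{[n]}$, and $\beta=0$.
\item[1:] If $|X|=n$, output $-\sum_k(\alpha_k+\beta_k)$ and stop. Otherwise make $A^0,B^0$ $X$-diagonal by row operations on $A,B$.
\item[2:] Find the set $R$ of nodes reachable from $S$.
\item[2-1 (augmentation):] If $R\cap T\neq\emptyset$, replace $X$ by its symmetric difference with a shortest $S$--$T$ path, and go to step 1.
\item[2-2 (dual update):] Otherwise let $I=[n]\setminus\sigma_A(X\setminus R)$, $J=[n]\setminus\sigma_B(X\cap R)$, and
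\begin{equation}\label{eq:kappa}
\kappa=\min\{-\alpha_k-\beta_\ell-c_i\mid k\in I,\ \ell\in J,\ (a_i)_k(b_i)_\ell\ne0\}.
\end{equation}
Set $\alpha\leftarrow\alpha+\kappa{\bf 1}_I$ and $\beta\leftarrow\beta-\kappa{\bf 1}_{[n]\setminus J}$. If $\kappa=\infty$ or $-\sum_k(\alpha_k+\beta_k)<n\min_ic_i$, output $-\infty$ and stop. Otherwise go to step 1.
\end{description}

By (\ref{eq:feas}), the value $-\sum_k(\alpha_k+\beta_k)$ is at least the weight of every common base, and it equals the weight of $X$ when $|X|=n$; see \cite{FH}. In particular, $-\infty$ is output only if there is no common base.

Step 1 is Gauss--Jordan elimination on $A^0[X]$ and $B^0[X]$. For each $i\in X$ in turn, a nonzero entry of $a_i^0$ in a row not yet used is scaled to $1$, and the other nonzero entries of $a_i^0$ are eliminated; likewise for $b_i^0$. All these operations stay inside blocks. Our lower bounds hold for every choice of pivots and shortest paths. In \cite{FH} the rows are also permuted so that $\sigma_A=\sigma_B$, which only renames them.

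\emph{Phase} $j$ is the part of the run with $|X|=j-1$. We write $\hat A=(\hat a_1\cdots\hat a_m)$ and $\hat B$ for the input, and $A=K\hat A$ and $B=L\hat B$ for the current matrices. We picture a dual update as a continuous motion of the potentials.

\subsection{Straight-line programs}
A \emph{straight-line program} of length $s$ specifies integers $g_0=1,g_1,\dots,g_s$, each later one being the sum, difference, or product of two earlier ones. Its \emph{value} is $g_s$. \emph{Arithmetic circuit identity testing} (ACIT) asks whether such a program, with variables as additional inputs, computes the zero polynomial.

\begin{Thm}[\cite{ABKM}]\label{thm:abkm}
Deciding whether a straight-line program has value zero is polynomial-time equivalent to {\rm ACIT}.
\end{Thm}

ACIT has a randomized polynomial-time algorithm. A deterministic one would imply that ${\rm NEXP}\not\subseteq{\rm P/poly}$ or that the permanent has no polynomial-size arithmetic circuits~\cite{KI}.

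\section{Lower bounds}\label{sec:lower}

Section~\ref{sub:machine} defines a machine that moves rows past each other, and Section~\ref{sub:sim} turns each of its programs into an input for \WMI. Sections~\ref{sub:size} and \ref{sub:count} then give the programs that prove the lower bounds.

\subsection{Descent programs}\label{sub:machine}
Let $V$ be a finite set of \emph{registers}. Register $v$ has a \emph{height} $p_v\in\ZZ$, a vector $y_v\in\ZZ^V$, and a linear form $\phi_v$ on $\QQ^V$. The heights are distinct, and
\begin{equation}\label{eq:tri}
\phi_v(y_v)=1,\qquad \phi_v(y_w)=0\quad\text{if }p_w>p_v.
\end{equation}
Initially $\phi_v$ is the coordinate form $e_v^*$. The registers are partitioned into fixed \emph{groups}. The lowest member of a group is its \emph{leader}, and the others are its \emph{followers}.

An \emph{instruction} $(k,\delta,z)$ consists of a leader $k$, an integer $\delta\ge1$, and a vector $z\in\ZZ^V$. It has two steps.
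\begin{description}
\item[Descent:] The heights of all members of the group of $k$ decrease by $\delta$, continuously and at equal speed. When a descending register $v$ meets a resting register $w$, set
\begin{equation}\label{eq:pass}
\phi_v\leftarrow\phi_v-\phi_v(y_w)\,\phi_w.
\end{equation}
\item[Replacement:] Set $y_k\leftarrow z$.
\end{description}
We require that after the descent the heights are distinct and $z-y_k$ lies in the span of the vectors $y_w$ with $p_w>p_k$. If $k$ has followers, we require $z=y_k$. Both steps then preserve (\ref{eq:tri}). A \emph{descent program} is an initial state together with a sequence of instructions $(k_r,\delta_r,z_r)$, $r\in[N]$. Let $q_r$ be the height of $k_r$ after instruction $r$.

For $z\ne0$, let $p(z):=\min\{p_v\mid\phi_v(z)\ne0\}$.

\begin{Lem}\label{lem:wait}
We have $p(z_r)>q_r$ at all times before the end of the $r$-th descent, and $p(z_r)=q_r$ at its end.
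\end{Lem}
\begin{proof}
Heights never increase, and (\ref{eq:pass}) is an invertible operation on two forms of equal height. Hence $p(z_r)$ never increases. Consider the $r$-th descent after all its meetings have taken place. By (\ref{eq:tri}) and the requirement on $z_r$, we have $\phi_{k_r}(z_r)=1$, and $\phi_v(z_r)=0$ for all $v$ below $k_r$. So $p(z_r)=p_{k_r}$, which decreases strictly to $q_r$.
\end{proof}

\subsection{Simulation by \WMI}\label{sub:sim}
Fix a descent program. The rows of $\hat A$ and of $\hat B$ will be indexed by the disjoint union $V\sqcup[N]$. Vectors and forms on $\QQ^V$ are extended by zero.

Each register has an \emph{owner}, which is a row of $B$. The initial owner of $v$ is row $v$. After instruction $r$, the owner of $k_r$ is row $r$. Let $o_r$ be the owner of $k_r$ just before that instruction.

The columns are listed below. Here $y_v,p_v$ denote initial values, $w_1=\min_vp_v-1$, and $w_{r+1}=w_r-\delta_r-1$.
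\[
\begin{array}{l|l|c|c|c}
\text{column }i & \text{range} & \hat a_i & \hat b_i & c_i\\ \hline
\main(v) & v\in V & y_v & e_v & p_v\\
\main(r) & r\in[N] & z_r & e_r & q_r\\
\exit(r) & r\in[N] & e_r & e_{o_r} & w_r\\
\tie(v) & v\text{ a follower of }k & y_k & e_v & p_k
\end{array}
\]
Thus $n=|V|+N$ and $m\le2n$. The column $\exit(r)$ will start the $r$-th descent, the tie columns will carry the followers along, and $\main(r)$ will end it. The exit columns and the main columns of the final owners form a common base, so the algorithm does not output $-\infty$.

\begin{Prop}\label{prop:sim}
In every run of \WMI\ on this instance, the following hold.
\begin{itemize}
\item[{\rm(1)}] Every augmenting path has at most three nodes.
\item[{\rm(2)}] The first $|V|$ phases do not change the matrices.
\item[{\rm(3)}] Phase $|V|+r$ executes instruction $r$: up to renaming rows, each $v\in V$ has $\alpha_v=-p_v$, and row $v$ of $K$ is $\phi_v$.
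\item[{\rm(4)}] Eliminations occur exactly at the meetings with $\phi_v(y_w)\ne0$, and a dual update ends at each such meeting.
\end{itemize}
\end{Prop}

\begin{proof}
The columns of $B$ are unit vectors, so $B$ never changes. Say that column $i$ \emph{belongs to} $\ell$ if $b_i=e_\ell$. Let $j\notin X$ be a tight column belonging to $\ell$. If no column of $X$ belongs to $\ell$, then $j\in T$. Otherwise exactly one arc leaves $j$, and it enters that column of $X$. The potential $\beta_\ell$ decreases exactly while a column of $X\cap R$ belongs to $\ell$. Since $\beta\le0$, a column with $-\alpha(a_i)>c_i$ is not tight.

Row $r\in[N]$ of $A$ has a single nonzero entry, which is also the only nonzero entry of the column $\exit(r)$. So these rows take part in no elimination. Let $-\lambda$ be the common potential of the free rows of $A$. It serves as a clock: $\lambda$ starts at $\max_vp_v$ and decreases in each dual update. If $S=\emptyset$, only the free rows of $A$ move.

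\smallskip
\emph{The first $|V|$ phases.} We claim that $\main(v)$ enters $X$ alone when $\lambda=p_v$, and that $S=\emptyset$ at all other times. As long as this holds, $\beta=0$ and $-\alpha_v=\max(\lambda,p_v)$.

The exit columns are not tight, since $\lambda>w_1$. The columns $\main(r)$ are not tight, by Lemma~\ref{lem:wait}. While row $v$ is free, $-\alpha(y_v)=\lambda$. Hence $\main(v)$ and the tie columns of the followers of $v$ become tight exactly when $\lambda=p_v$. By (\ref{eq:tri}) they have $a_i^0=e_v$. The followers are higher than $v$, so their main columns are already in $X$. Therefore $S\cap T=\{\main(v)\}$, and this single node is the shortest path. After it enters, no elimination is needed and $S$ is empty again. This proves the claim and (2).

\smallskip
\emph{Phase $|V|+r$.} We assume inductively that at its start:
\begin{itemize}
\item the rows $V$ of $A$ agree with the program as in (3);
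\item $X$ consists of the main columns of the current owners and $\exit(1),\dots,\exit(r-1)$;
\item $\lambda>w_r$, the tie columns are tight, and $\beta_\ell=0$ for each owner $\ell$ of a leader.
\end{itemize}
The free rows of both matrices are then $r,\dots,N$. As long as the run agrees with the program and $\lambda\ge w_r-\delta_r$, the columns outside $X$ behave as follows in step 2.
\begin{itemize}
\item[(a)] The main column of a former owner is in neither $S$ nor $T$. Its only possible leaving arc enters an exit column in $X$, and no arc leaves that column.
\item[(b)] Let $v$ be a follower of $k$. Then $\tie(v)$ has the same vector in $A$ as the main column of the owner of $k$. So its only entering arc comes from that column, and its only leaving arc enters $\main(v)$. No other arc enters $\main(v)$. Thus $\alpha_k$ increases exactly when $\beta_v$ decreases, and $\tie(v)$ stays tight.
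\item[(c)] For $r'\ge r$, the column $\main(r')$ is not tight before the end of descent $r'$, by Lemma~\ref{lem:wait}.
\item[(d)] For $r'\geq r$, the column $\exit(r')$ is not tight while $\lambda>w_{r'}$.
\end{itemize}
So $S=\emptyset$ until $\lambda=w_r$. At that moment $\exit(r)$ becomes tight, because $\beta_{o_r}=0$, and the dual update ends. From then on $S=\{\exit(r)\}$, and there is an arc from $\exit(r)$ to $\main(o_r)$. By (a)--(d), the set $I\cap V$ is exactly the group of $k_r$. Hence the dual updates perform the descent.

The matrix $A^0[X]$ changes only when a descending $v$ meets a resting $w$. On these two rows and the main columns of their owners it becomes
\[
\begin{pmatrix}1&\phi_v(y_w)\\0&1\end{pmatrix},
\]
and it has no other nonzero entries in these rows and columns. If $\phi_v(y_w)=0$, there is nothing to eliminate. Otherwise (\ref{eq:kappa}) ends the dual update here, since $v\in I$ and the owner of $w$ lies in $J$. Step 1 then multiplies the two rows by the inverse of this matrix, up to exchanging their names. This is (\ref{eq:pass}).

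When $\lambda=w_r-\delta_r$, the column $\main(r)$ becomes tight, with $a_i^0=e_{k_r}$, and the dual update ends. It is the only member of $T$. The unique shortest path is
\[
\exit(r)\to\main(o_r)\to\main(r).
\]
The augmentation performs the replacement and needs no elimination. The new owner has $\beta_r=0$, and $\lambda>w_{r+1}$. This completes the induction.
\end{proof}

\subsection{Size of entries}\label{sub:size}

\begin{Prop}\label{prop:slp}
From a straight-line program of length $s\geq1$ one can construct in polynomial time a descent program such that:
\begin{itemize}
\item[{\rm(1)}] $|V|+N=O(s)$, all groups are singletons, and all heights lie in $[\,|V|+N\,]$;
\item[{\rm(2)}] all initial and replacement vectors have the form $e_v$ or $e_v-e_u$;
\item[{\rm(3)}] at the end, some register $u$ lies directly above a register $v$ with $y_v=e_v$, and $\phi_u(e_v)$ is the value of the straight-line program.
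\end{itemize}
\end{Prop}

\begin{proof}
We specify each descent only by the registers it passes. To obtain heights, start with an ordered list of one mark per register. For each instruction, give the descending register a new mark directly below the current mark of the last register it passes, or below its own mark if it passes none. Keep the old marks in the list, and finally number all $|V|+N$ marks from the bottom.

Initially $y_v=e_v$ for all $v$, and this will hold again after each of the four moves below. Put $U_{uv}:=\phi_u(e_v)$. By (\ref{eq:tri}), the matrix $U$ is upper unitriangular when the registers are listed from top to bottom. This list consists of the \emph{unused} registers, then the \emph{active} ones, then the \emph{deleted} ones. We record only the active rows and columns of $U$.
\begin{description}
\item[Pass.] An active $u$ descends past one or more active registers. On passing $v$, it subtracts $U_{uv}$ times row $v$ from row $u$.
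\item[Insert.] An unused $v$ descends to any position of the active list. Its form is $e_v^*$ and does not change. The active forms vanish on $e_v$ by (\ref{eq:tri}). So the new row and column of $U$ are zero off the diagonal.
\item[Delete.] An active $v$ descends below all registers. No other form changes.
\item[Link$(u,v)$.] Here $u$ lies directly above $v$, and $U_{uv}=0$. We use three instructions. First, $v$ descends without passing anything, and $y_v\leftarrow e_v-e_u$. Second, $u$ passes $v$, which gives $\phi_u\leftarrow\phi_u+\phi_v$. Third, $v$ passes $u$, and $y_v\leftarrow e_v$. The third instruction changes no form, since $\phi_v(e_u)=0$. Both replacements are allowed, because $u$ is above $v$ when they occur. The net effect is to add row $v$ to row $u$ and keep the order.
\end{description}
Each of the first three moves takes one instruction, with $z=y_k$.

A \emph{cell} is a pair $(u,v)$ with $u$ directly above $v$, and its \emph{content} is $U_{uv}$. Between the operations below, the active list is a sequence of cells and $U$ is block diagonal with respect to them. A cell can be taken to the end of the list by two passes, lower register first, without changing any entry. So any two cells can be made adjacent, in either order.

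\begin{description}
\item[One.] Insert $u$ and $v$, and link$(u,v)$. The new cell has content $1$.

\item[Product.] Start from $u,v,u',v'$ with $U_{uv}=a$ and $U_{u'v'}=b$. Link$(v,u')$, so that $U_{vv'}=b$. Let $u$ pass $v$, so that $U_{uv'}=-ab$. Delete $v$ and $u'$. One cell remains, with content $-ab$.

\item[Difference.] From the same start, let $v$ pass $u'$. This changes no entry and gives the order $u,u',v,v'$. Link$(v,v')$, link$(u,u')$, and delete $u'$. Now $U_{uv}=a$, $U_{uv'}=b$, and $U_{vv'}=1$. Let $u$ pass $v$, and delete $v$. One cell remains, with content $b-a$.

\item[Copy.] Start from $u,v$ with $U_{uv}=a$. For $j=1,2$ in turn, insert $u_j$ directly above $u$ and link$(u_j,u)$. Delete $u$. Insert $v'$ directly below $v$, and link$(v,v')$. The order is $u_1,u_2,v,v'$, and all off-diagonal entries vanish except
\[
U_{u_1v}=U_{u_2v}=a,\qquad U_{vv'}=1.
\]
Let $u_2$ pass $v$, so that $U_{u_2v}=0$ and $U_{u_2v'}=-a$. Let $v$ pass $u_2$ and $v'$, which only clears $U_{vv'}$. Let $u_1$ pass $u_2$ and $v'$, which changes nothing. We obtain the cells $(u_2,v')$ and $(u_1,v)$ in this order, with contents $-a$ and $a$.
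\end{description}

We may assume that the straight-line program has no additions, since $a+b=a-((1-1)-b)$. We keep one cell for each number computed so far. For operands $a,b$, two uses of Copy provide new cells with contents $-a,-b$. Difference turns these into $a-b$. Product turns them into $-ab$, and a further Product with a cell made by One gives $ab$. Each line of the program thus needs $O(1)$ registers and instructions.
\end{proof}

\begin{Thm}\label{thm:size}
For every $s\ge0$ there is an instance with $n=25s+36$, $m\le2n$, and $|c_i|=O(n^2)$ such that:
\begin{itemize}
\item[{\rm(1)}] $\hat A$ is the incidence matrix of a directed graph with one row removed, and the columns of $\hat B$ are unit vectors;
\item[{\rm(2)}] at the end of every run of \WMI, both $A$ and $K$ have an entry equal to $2^{2^s}$.
\end{itemize}
\end{Thm}
\begin{proof}
The operations One, Copy, and Difference, in this order, produce a cell with content $2$. Copy followed by Product squares the content of a cell. We repeat this $s$ times.

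Counting registers and instructions together, One costs $2+5$, Copy $3+16$, Difference $10$, and Product $6$. So $n=|V|+N=36+25s$. The heights lie in $[n]$, hence $\sum_r\delta_r\le n^2$ and $|c_i|=O(n^2)$. Each column of $\hat A$ is a unit vector or a difference of two unit vectors, which gives (1). Let $(u,v)$ be the final cell. By Proposition~\ref{prop:sim}, its content is $K_{uv}$, and is also the entry of $A$ in row $u$ and column $\main(v)$.
\end{proof}

Both input matrices are totally unimodular, so ordinary pivoting keeps all their entries in $\{0,\pm1\}$. Rescaling rows, as in fraction-free elimination, does not help \WMI, because row $u$ also has the entry $1$ in column $\main(u)$. Furthermore, \WMI\ is an execution of {\bf Deg-Det} whose left transformation matrix is ${\rm diag}(t^{\alpha_k})K$. So {\bf Deg-Det} can need exponential bit length even if each of its subproblems is solved by a strongly polynomial algorithm.

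One might hope to avoid the large numbers by modular arithmetic or another encoding. The next theorem measures the difficulty of doing so. We fix any polynomial-time rule that selects pivots and paths from the zero patterns of the matrices.

\begin{Thm}\label{thm:acit}
Deciding whether \WMI\ makes an elimination in its last phase, on a given rational instance, is equivalent to {\rm ACIT} under polynomial-time Turing reductions. This remains true for totally unimodular matrices and weights of magnitude $O(n^2)$.
\end{Thm}
\begin{proof}
Take the program of Proposition~\ref{prop:slp} and, before numbering the marks, append an instruction in which $u$ passes $v$ and nothing else. By Proposition~\ref{prop:sim}(4), the last phase contains an elimination if and only if the straight-line program has a nonzero value. The matrices and weights have the stated form, as in Theorem~\ref{thm:size}.

Conversely, the algorithm uses matrix entries only in polynomially many field operations and zero tests. Keep all numerators and denominators as lines of one growing straight-line program, and refer each zero test to the oracle. This simulates the run in polynomial time. Now apply Theorem~\ref{thm:abkm}.
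\end{proof}

\subsection{Number of eliminations}\label{sub:count}

\begin{Thm}\label{thm:count}
For every $d\ge1$ there is an instance with $0/1$ matrices, $n=6d$, $m=11d-2$, and $|c_i|=O(n^4)$, on which every run of \WMI\ makes at least $d^3$ eliminations and at least $d^3$ dual updates. All its augmenting paths have at most three nodes.
\end{Thm}
\begin{proof}
Take registers $f_j,g_j,h_j$ for $j\in[d]$. The sets $F=\{f_1,\dots,f_d\}$ and $G=\{g_1,\dots,g_d\}$ are groups, and each $h_j$ is a group by itself. The initial heights are
\[
p_{g_j}=jd,\qquad p_{f_j}=d^2+1+j,\qquad p_{h_j}=d^2+d+1+j.
\]
The initial vectors are $y_g=e_g+\sum_je_{h_j}$ for $g\in G$, and $y_v=e_v$ otherwise. Put $D=d^2+2$. Round $j=1,\dots,d$ has three instructions.
\begin{itemize}
\item[(i)] $h_j$ descends to height $d^2+1-(j-1)D$, which lies between $F$ and $G$. Its vector is replaced by $e_{h_j}+\sum_{f\in F}e_f$.
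\item[(ii)] $F$ descends by $D$, passing $h_j$ and all of $G$.
\item[(iii)] $G$ descends by $D$, passing all of $F$.
\end{itemize}
After the round, $F$ and $G$ have their original relative position and lie below all the $h$'s. The heights are distinct after each instruction.

The form $e_{h_j}^*$ vanishes on every vector that $h_j$ passes, and $e_g^*$ vanishes on every vector that $g$ passes. So these forms never change. We claim that at the start of round $j$, each $f\in F$ has
\[
\phi_f=e_f^*-\sum_{j'<j}e_{h_{j'}}^*+(j-1)\sum_{g\in G}e_g^*.
\]
This holds for $j=1$. In (ii), the register $f$ first meets $h_j$, with $\phi_f(y_{h_j})=1$, and subtracts $e_{h_j}^*$. It then meets each $g$, with $\phi_f(y_g)=(j-1)-j=-1$, and adds $e_g^*$. This proves the claim.

In particular, all $d^2$ meetings between $F$ and $G$ in (ii) have nonzero multipliers. The register $f_a$ meets $g_b$ after descending by $d^2+1+a-bd$, and these numbers are distinct. So Proposition~\ref{prop:sim} gives at least $d^2$ eliminations and dual updates per round. Finally, $|V|=N=3d$, there are $2d-2$ followers, and each $\delta_r$ is $O(d^3)$.
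\end{proof}

The version of Frank's algorithm in \cite[Section 3.4]{FH} can follow the same sets $X$. Its usual implementation then makes at most two pivots per matrix and augmentation, hence $O(n^2)$ eliminations in total. So postponing eliminations can multiply their number by $\Omega(n)$. When an elimination is charged $\Theta(m)$ operations, Theorem~\ref{thm:count} also shows that the bound $O(mn^3\log n)$ is tight up to the logarithm for $m=\Theta(n)$.

\section{Algorithm}\label{sec:alg}

The growth in Section~\ref{sec:lower} is possible because $K$ depends on the whole history of the run. We now impose a triangular shape on $K$, which together with $X$ and $\alpha$ determines its rows.

\subsection{Algorithm description}
We describe the changes for $(A,K,\alpha,I)$. The same changes are made for $(B,L,\beta,J)$; note that, up to a common shift, a dual update raises $\beta$ on $J$ by $\kappa$.

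Let $Y=\sigma_A(X)$, and for $k\in Y$ let $Y_k=\{k'\in Y\mid\alpha_{k'}\le\alpha_k\}$. The algorithm stores $K$ and a permutation $\pi$ of $Y$ with the following property.
\begin{itemize}
\item[(T)] For $k\in Y$, row $k$ of $K$ is supported on $\pi(Y_k)$. For $k\notin Y$, it is $e_k^\top$ plus a vector supported on $Y$.
\end{itemize}
This holds at the start, when $K$ is the identity and $Y=\emptyset$.

\begin{description}
\item[Algorithm: Clean-Deg-Det.] Run \WMI\ with the following three rules.
\item[Pivots:] After an augmentation, let $j$ be the first node of the path (the last node in the case of $B$). Choose a free row $k$ with $(a_j^0)_k\ne0$, add it to $Y$, and set $\pi(k)=k$. Step 1 takes its pivots in the rows $Y$. After a dual update it keeps the old pivots.
\item[Cleaning:] Before a dual update, consider each set $Z$ that is the intersection of $Y$ with a block. Put $Z'=Z\setminus I$ and $Z''=Z\cap I$. If both are nonempty, permute the values of $\pi$ on $Z$ so that $K[Z'',\pi(Z'')]$ is nonsingular. Then add multiples of the rows $Z''$ to the rows $Z'$, in both $K$ and $A$, so that $K[Z',\pi(Z'')]=0$.
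\item[Step length:] End a dual update early if two rows of the same matrix \emph{meet}, that is, if their potentials were different and become equal.
\end{description}
Cleaning works inside blocks, so it preserves (\ref{eq:feas}). It changes no row in $I$ or $J$, so it does not affect (\ref{eq:kappa}).

\subsection{Analysis}

\begin{Lem}\label{lem:T}
The three rules can be carried out, and they preserve {\rm(T)}. After a dual update, step 1 makes at most one elimination for each pair of rows that have just met. Each such elimination adds a multiple of a row outside $I$ to a row in $I$, or of a row outside $J$ to a row in $J$.
\end{Lem}
\begin{proof}
Consider an augmentation, with new set $X'$. Only the first node $j$ of a shortest path lies in $S$. So the other columns of $A^0[X']$ vanish outside the old set $Y$. They are independent and there are $|Y|$ of them. Hence $A^0[Y\cup\{k\},X']$ is nonsingular, and the pivots can be chosen as required. Free rows have belonged to $I$ in every dual update, so they have the largest potential. Therefore (T) holds after $k$ joins $Y$. Scaling a row of $Y$, or adding a multiple of it to another row of its block, also preserves (T).

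By (T), the nonsingular matrix $K$ is block triangular after permutations, and each $K[Z,\pi(Z)]$ is a diagonal block. So $K[Z'',\pi(Z)]$ has full row rank, and cleaning is possible. It takes at most $|Z'||Z''|$ eliminations. No two potentials cross in the dual update. Hence $Y_k$ loses elements only if $k\in Z'$, and then it loses exactly $Z''$. The corresponding entries of $K$ have been cleared, so (T) survives.

Let $i\in X$. Cleaning leaves the pivot of $i$ equal to $1$. It adds entries to $a_i^0$ only if $\sigma_A(i)\in Z''$, and only in the rows $Z'$. These entries leave $a_i^0$ once the dual update starts. Exactly one of $\sigma_A(i)\in I$ and $\sigma_B(i)\in J$ holds, and no potentials cross, so $i$ stays tight. After the update, any nonzero entry of $a_i^0$ other than the pivot lies in a row of $I$ that has just met $\sigma_A(i)\notin I$. One elimination clears it and creates no other such entry. The argument for $B$ is the same.
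\end{proof}

The next proof adapts the argument of \cite[Section 3.3]{FH}.

\begin{Lem}\label{lem:count}
Each phase has $O(n^2)$ dual updates. It makes at most four eliminations for each pair of rows that share a block at some time in the phase, and no others.
\end{Lem}
\begin{proof}
Consider a dual update and a node $j\in R\setminus X$. The vector $a_j^0$ has a nonzero entry in $I$, and $b_j^0$ vanishes on $J$. Cleaning changes neither the entries of $a_j^0$ in $I$ nor the vector $b_j^0$. The update raises $\alpha(a_j)$ and lowers $\beta(b_j)$ by the same amount, so these entries remain in $A^0$ and $B^0$.

They also survive the following step 1, by Lemma~\ref{lem:T}. In $B$, only rows in $J$ are changed. In $A$, a row outside $I$ whose potential now equals $\alpha(a_j)$ had a potential larger than $\alpha(a_j)$ before, so it is zero in column $j$. Consequently, either an augmentation follows or every node of $R$ is still reachable. Thus $I$ only grows and $J$ only shrinks within a phase.

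It follows that the difference of two potentials is first constant, then strictly monotone, then constant again, where any of these periods may be empty. So two rows meet at most once and separate at most once in the phase. Each of these events costs at most one elimination, and the first execution of step 1 costs at most two per pair in a block.

There are $O(n^2)$ dual updates that end with a meeting. After any other update, unless the algorithm stops, nothing is eliminated and some $j\notin X$ has $(a_j^0)_k(b_j^0)_\ell\ne0$ with $k\in I$ and $\ell\in J$. Then an augmentation follows, or $X\cap R$ grows through $j$. This happens $O(n)$ times.
\end{proof}

\begin{Thm}\label{thm:clean}
\CWMI\ computes $\deg_t\det M$ with $O(n^3)$ dual updates and $O(n^3)$ eliminations on $A$ and $B$, all between rows of equal potential. Whenever step 2 begins, every nonzero entry of $A$ and $K$ is, up to sign, a quotient of two minors of $\hat A$, and likewise for $B$ and $L$. In particular, the algorithm is strongly polynomial over $\QQ$.
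\end{Thm}
\begin{proof}
The algorithm maintains (\ref{eq:feas}) and keeps $X$ independent in $A^0$ and $B^0$, so its output is correct. The counts follow from Lemma~\ref{lem:count}.

Let $k\in Y$, and put $C=\pi(Y_k)$ and $W=\sigma_A^{-1}(Y_k)$. By (T),
\[
A[Y_k,W]=K[Y_k,C]\,\hat A[C,W].
\]
When step 2 begins, the left side is unitriangular if ordered by potential. Its row $k$ is a unit vector, since $k$ has the largest potential in $Y_k$. Hence $\hat A[C,W]$ is nonsingular and $K[\{k\},C]$ is a row of its inverse. Cramer's rule gives the assertion for row $k$ of $K$ and of $A$. Here the empty minor counts as $1$.

A free row $k$ has the largest potential, so it vanishes on the columns $X$ of $A$. By (T),
\[
K[\{k\},Y]=-\hat A[\{k\},X]\,\hat A[Y,X]^{-1},
\]
where the inverse exists by the previous paragraph. So the entries of row $k$ of $A$ are Schur complements of $\hat A[Y,X]$, and the assertion follows again.

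Between two executions of step 2, only a bounded number of Gaussian eliminations and matrix products are applied to each block. So all intermediate numbers have polynomial size~\cite{Edmonds}. Finally, each dual update lowers $-\sum_k(\alpha_k+\beta_k)$ by at least its step length. By the stopping rule, the step lengths other than the last sum to at most $n(\max_ic_i-\min_ic_i)$. Hence the potentials have polynomial size too.
\end{proof}

We end with the instance for a single Link, which shows how an uneliminated entry is stored.

\begin{Ex}
Let $V=\{u,v\}$ with $p_u=5$ and $p_v=4$, and take the instructions $(v,1,e_v-e_u)$, $(u,3,e_u)$, and $(v,2,e_v)$. With the rows ordered as $u,v,1,2,3$, Section~\ref{sub:sim} gives
\[
\hat A=\left(\begin{smallmatrix}
1&0&-1&1&0&0&0&0\\
0&1&1&0&1&0&0&0\\
0&0&0&0&0&1&0&0\\
0&0&0&0&0&0&1&0\\
0&0&0&0&0&0&0&1
\end{smallmatrix}\right),\qquad
\hat B=\left(\begin{smallmatrix}
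1&0&0&0&0&0&1&0\\
0&1&0&0&0&1&0&0\\
0&0&1&0&0&0&0&1\\
0&0&0&1&0&0&0&0\\
0&0&0&0&1&0&0&0
\end{smallmatrix}\right),
\]
and $c=(5,4,3,2,1,3,1,-3)$. The set $X$ runs through
\[
\{1\},\quad\{1,2\},\quad\{1,3,6\},\quad\{3,4,6,7\},\quad\{4,5,6,7,8\}.
\]
In phase 4 the potentials $\alpha_u$ and $\alpha_v$ meet at $-3$, and row $v$ is added to row $u$ to clear column $3$. In phase 5 they meet at $-2$, and \WMI\ finds nothing to eliminate. At the end $\hat A[X]$ is the identity matrix, and yet $K_{uv}=1$. This is the kind of entry from which Proposition~\ref{prop:slp} builds its cells. \CWMI, with $\pi$ kept as the identity, subtracts row $v$ from row $u$ at the second meeting and so removes it.
\end{Ex}

\end{document}
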